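# Learning with Differently Biased Annotators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A corpus in which each instance is labeled once, by one of many differently biased annotators, is usually regarded as a hazard: its hard cases can make a learner err on the easy ones. We show that the differences in bias can be used to remove this effect. If the corpus records which labels came from the same person, any efficient statistical query learner can be run in polynomial time as though the hard cases had been deleted. This covers linear classifiers under arbitrary distributions. The biases are unknown, no instance needs two labels, and each hard case may respond to bias in its own unknown way, provided the response is analytic. Logarithmically many labels per annotator and logarithmically many distinct biases suffice, and both are necessary. The output is a pair of classifiers, one of which is accurate on the easy cases; no method can promise this with a single classifier.

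## 1 Introduction

In the annotation model of Beigman Klebanov and Beigman (2009), all annotators agree on the **easy** instances, while each labels the **hard** ones by tossing a personal coin. Beigman and Beigman Klebanov (2009) asked how much the hard training instances can damage predictions on easy test instances. For fair coins, they argued that the damage vanishes under 0-1 loss minimization, which is intractable, and can remain constant for the voted perceptron. Following Reidsma and op den Akker (2008), they regarded singly annotated data from differently biased annotators as especially risky. Their proposed remedy was to annotate the training data again.

**Definition 1** *The* **hard case bias** *$\tau(h)$ of a classifier $h$ is the probability that it misclassifies a random easy instance.*[1]

Later work showed that the difficulty extends well beyond the perceptron. Fair-coin annotation noise is a case of Massart noise with bound $\eta=1/2$, where the error guarantee $\eta+\varepsilon$ of Diakonikolas et al. (2019) is vacuous. Building on Diakonikolas and Kane (2022), Nasser and Tiegel (2022) proved that no efficient statistical query algorithm learns linear classifiers noticeably better than chance, even when every flip probability is $0$ or $1/2$. Even for Gaussian instances in dimension $d$, such algorithms need resources $d^{\Omega(\log(1/\varepsilon))}$ to reach excess error $\varepsilon$ (Diakonikolas et al., 2022).

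These lower bounds concern pooled labels. Methods that use annotator identities typically assume that errors do not depend on the instance given its class (Dawid and Skene, 1979; Khetan et al., 2018), or that some annotators are reliable (Dekel and Shamir, 2009). Neither assumption holds when everyone stumbles on the same hard cases. Unbiased loss corrections (Natarajan et al., 2013; van Rooyen and Williamson, 2018) need a known noise channel.

We ask whether hard case bias can be eliminated in polynomial time *without annotating anything twice*. We show that it can, up to a choice between two classifiers, whenever the annotators differ enough. The result holds for every class that is efficiently learnable by statistical queries from clean data. It also holds in a much wider model than the original one, in which hard cases have their own leanings and may be mislabeled by most annotators. We know of no earlier polynomial-time guarantee of this kind, even for linear classifiers with one unknown coin per annotator.

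The method extrapolates from the observed annotators to one who never gives a certain label to a hard case. This idea comes from econometrics. Easy instances resemble the always-takers and never-takers in the framework of Imbens and Angrist (1994), and Arnold et al. (2022) extrapolate across judges to a maximally lenient one. We need such an extrapolation to inverse polynomial accuracy, with no parametric model, from too few labels to measure any annotator accurately, and to a point whose location is unknown.

Section 2 gives the model and the main theorem. Section 3 proves it, and shows that two labels per annotator and two distinct coins suffice in the original model. Section 4 gives matching lower bounds. We close with consequences for corpus construction.

[1] The original definition counts only errors caused by the hard cases. We count all errors on easy instances, which makes our upper bounds stronger.

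## 2 Response Curves

Let instances be drawn from an arbitrary distribution on a space $X$ that is partitioned arbitrarily into easy and hard instances. An easy instance has a label $f(x)\in\{-1,1\}$. The hard instances have mass $\gamma$, where $0<\gamma_0\le\gamma\le 9/10$ and only $\gamma_0$ is known. All sets and functions are assumed measurable.

An *annotator* is a function $A:X\to[0,1]$ giving the probability of the label $+1$. It is correct on easy instances and arbitrary on hard ones. Its *bias* is $t=\mathbb E[A(x)\mid x\text{ hard}]$.

A *population* is a distribution over annotators, which may be a small panel or a large crowd. A *batch* of size $K$ is obtained by drawing an annotator and having that annotator label $K$ independent instances. The learner sees independent batches and nothing else.

The *response curve* of a hard instance $x$ is
$$p_x(t)=\mathbb E[A(x)\mid A\text{ has bias }t].$$
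Fix a constant $0<\kappa\le1/2$.

**Definition 2** *A population is* **regular** *if every $p_x$ extends holomorphically to the complex points within distance $\kappa$ of $[0,1]$, with $|p_x|,|1-p_x|\le1/\kappa$ there, and*
$$p_x([0,1])\subseteq[0,1],\qquad p_x(0)=0,\qquad p_x(1)=1,\qquad p_x'(0),\,p_x'(1)\ge\kappa .$$
*It is* **$k$-spread** *if every interval of length $\ell\ge1/k$ contains at most a fraction $\ell/\kappa$ of the biases.*

The original model has $p_x(t)=t$ and is regular with $\kappa=1/2$. The model of Rasch (1960) is also regular. There each hard case has its own odds $o_x\in[1/R,R]$, which an annotator multiplies by a personal factor $w/(1-w)$. The functions $o_xw/(o_xw+1-w)$ are uniformly bounded and holomorphic near $[0,1]$, with derivative at least $1/R$ on $[0,1]$. Their average $t(w)$ therefore has a holomorphic inverse on a neighborhood that depends only on $R$, and regularity follows for some $\kappa=\kappa(R)$.

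Biases with density at most $1/\kappa$ are $k$-spread for every $k$. A panel of $k$ annotators evenly spaced over an interval of length $2\kappa$ is also $k$-spread. Thus no annotator needs to be extreme.

A *statistical query learner* (Kearns, 1993) submits functions $\chi(x,y)\in[-1,1]$ and receives approximations of $\mathbb E[\chi(x,f(x))\mid x\text{ easy}]$. We say that it *reaches error $\varepsilon$ with complexity $T$* if it outputs $h$ with $\tau(h)\le\varepsilon$ whenever all answers are accurate to $1/T$, and if the learner, its queries and $h$ each run in time $T$. This is a requirement about clean data only.

**Theorem 1** *For every $\kappa$ there is a constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and $\varepsilon'=\kappa^5\gamma_0\varepsilon/200$. Let $\mathcal L$ be a statistical query learner that reaches error $\varepsilon'$ with complexity $T\ge1/\varepsilon'$. Suppose the population is regular and $(C\log T)$-spread. Then, from batches of size $\lceil C\gamma_0^{-2}\log T\rceil$ and in time $T^C\log(2/\delta)$, one can compute two classifiers $h_{+1},h_{-1}$ such that, with probability at least $1-\delta$,*
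$$\min\{\tau(h_{+1}),\tau(h_{-1})\}\le\varepsilon .$$

**Idea of the proof:** An annotator of bias $0$ would give the label $+1$ to the easy positives and to nothing else. We cannot observe biases, but an annotator's overall rate of $+1$ labels is an affine function of the bias. Any statistic of the positively labeled instances is therefore an analytic function of that rate, and we continue it beyond the observed rates. We do the same for $-1$, and run $\mathcal L$ for every guess of the two rates at which the hard cases disappear. Overshooting gives the hard cases negative mass. The classifiers we have just learned detect this for at least one of the two labels, which leaves only two candidates.

Linear classifiers on $b$-bit inputs in dimension $d$ can be learned under any distribution with $T=\mathrm{poly}(d,b,1/\varepsilon')$ (Blum et al., 1996). For them, Theorem 1 gives arbitrarily small hard case bias in polynomial time, wherever the hard cases are placed.

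## 3 Extrapolated Queries

For $\sigma\in\{-1,1\}$, let $a_\sigma$ be the mass of the easy instances labeled $\sigma$, so that $a_{+1}+a_{-1}=1-\gamma$. An annotator's *$\sigma$-rate* $s$ is the probability that this annotator labels a random instance $\sigma$. The $+1$-rate is $a_{+1}+\gamma t$. For $\phi:X\to[-1,1]$, put
$$G^{+1}_\phi(s)=\mathbb E\big[\phi(x)\mathbf 1[x\text{ easy},f(x)=1]\big]+\mathbb E\Big[\phi(x)\,p_x\Big(\frac{s-a_{+1}}{\gamma}\Big)\mathbf 1[x\text{ hard}]\Big].$$
Define $G_\phi^{-1}$ by exchanging the labels. This replaces $p_x(t)$ by $1-p_x(1-t)$ and preserves Definition 2.

At rates that occur, $G^\sigma_\phi(s)$ is the mean of $\phi(x)\mathbf 1[y=\sigma]$ over annotators of $\sigma$-rate $s$. At $s=a_\sigma$ it is the contribution of the easy instances alone. It is holomorphic and bounded by $1/\kappa$ within distance $\kappa\gamma$ of $[a_\sigma,a_\sigma+\gamma]$.

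Let $\omega=\kappa^4/16$. Call a real number $c$ *valid* for $\sigma$ if it is within $\omega\gamma$ of $[a_\sigma,a_\sigma+\gamma]$.

**Definition 3** *An* **$\eta$-extrapolator** *takes $\sigma,\phi,c$, draws fresh batches and returns a number $\hat G^\sigma_\phi(c)$. If $c$ is valid, this number is within $\eta$ of $G^\sigma_\phi(c)$ with probability at least $3/4$. Nothing is required for other $c$.*

Algorithm 1 uses an $\eta$-extrapolator with $\eta=\kappa^2/(50T)$. We construct extrapolators in sections 3.2 and 3.4. Trying all values of an unknown noise parameter goes back to Kearns (1993), and step 4 is related to the maximal denoising of Scott et al. (2013).

---

**Algorithm 1** Extrapolated Queries

**Input:** the learner $\mathcal L$ and a source of batches
**Output:** classifiers $h_{+1},h_{-1}$

1. For each $\sigma$, compute an estimate $r_\sigma$ of $\mathbb P(y=\sigma)$ to within $\eta$. Let $\Gamma_\sigma$ consist of the multiples of $\eta$ in $[-1,r_\sigma+2\eta]$.
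2. For each $(c_{+1},c_{-1})\in\Gamma_{+1}\times\Gamma_{-1}$ with positive sum, run $\mathcal L$ under its time limits. Answer a query $\chi$ by
$$\frac{\hat G^{+1}_{\chi(\cdot,+1)}(c_{+1})+\hat G^{-1}_{\chi(\cdot,-1)}(c_{-1})}{c_{+1}+c_{-1}}.$$
Call the resulting classifiers *candidates*.
3. For each candidate $h$, each $\sigma$ and each $c\in\Gamma_\sigma$, obtain an estimate $\hat F_h^\sigma(c)$ of $F^\sigma_h(c):=G^\sigma_{\mathbf 1[h\ne\sigma]}(c)$.
4. Let $\underline c_\sigma$ be the largest $c\in\Gamma_\sigma$ such that $\hat F^\sigma_h(c)<-\eta$ for some candidate $h$, or $-\infty$ if there is none.
5. Call a triple $(h,c_{+1},c_{-1})$ *feasible* if $c_\sigma>\underline c_\sigma$ and $\hat F_h^\sigma(c_\sigma)\le2\varepsilon'$ for both $\sigma$. Let $h_\sigma$ be the classifier in a feasible triple with the largest $c_\sigma$.

---

### 3.1 Selecting Two Classifiers

**Lemma 2** *Let the population be regular and let $\mathcal L$ be as in Theorem 1. Using $\mathrm{poly}(T)\log(2/\delta)$ extrapolator calls and additional time, Algorithm 1 achieves $\min_\sigma\tau(h_\sigma)\le\varepsilon$ with probability at least $1-\delta$.*

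**Proof:** The algorithm needs $\mathrm{poly}(T)$ estimates. We take each to be a median of $O(\log(T/\delta))$ independent ones. With probability $1-\delta$, the $r_\sigma$ and all estimates at valid points are then accurate to $\eta$. Assume this, and note that $\eta\le\kappa^2\varepsilon'/50$.

Within distance $\kappa/2$ of $[0,1]$, Cauchy's estimates give $|p_x'|\le2/\kappa^2$ and $|p_x''|\le8/\kappa^3$. Hence $p_x'\ge\kappa/2$ at real points within $\omega$ of $0$ or $1$. It follows that $p_x\ge0$ on $[0,1+\omega]$ and that $p_x(t)\le\kappa t/2$ on $[-\omega,0]$. At valid arguments we therefore have

$$|(G^\sigma_\phi)'(c)|\le2/\kappa^2,\tag{1}$$

$$F_h^\sigma(c)\ge F_h^\sigma(a_\sigma)\ge0\qquad\text{for }c\ge a_\sigma,\tag{2}$$

$$F^\sigma_h(a_\sigma-z)\le F_h^\sigma(a_\sigma)-\frac{\kappa z}{2}\,\mathbb P(h\ne\sigma\mid\text{hard})\qquad\text{for }z\ge0.\tag{3}$$

Also, $\sum_\sigma F_h^\sigma(a_\sigma)=(1-\gamma)\tau(h)$.

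Since $\mathbb P(y=\sigma)\in[a_\sigma,a_\sigma+\gamma]$, the grid $\Gamma_\sigma$ contains a point $c^*_\sigma\in[a_\sigma,a_\sigma+\eta)$. Since $3\eta\le\omega\gamma$, every grid point $c\ge a_\sigma$ is valid.

Consider the run for $(c^*_{+1},c^*_{-1})$. By (1), the numerator in step 2 is within $2\eta+4\eta/\kappa^2$ of $1-\gamma$ times the correct answer. The denominator exceeds $1-\gamma\ge1/10$ by at most $2\eta$. Each answer is thus accurate to $50\eta/\kappa^2=1/T$, and the run returns a candidate $h^*$ with $\tau(h^*)\le\varepsilon'$.

By (2), $\underline c_\sigma<a_\sigma$ for both $\sigma$. By (1), $\hat F^\sigma_{h^*}(c^*_\sigma)\le\varepsilon'+2\eta/\kappa^2+\eta\le2\varepsilon'$. So $(h^*,c^*_{+1},c^*_{-1})$ is feasible.

By symmetry, assume that $h^*=+1$ on at least half of the hard mass. Choose $z\in[8\varepsilon'/\kappa,9\varepsilon'/\kappa]$ with $a_{-1}-z\in\Gamma_{-1}$. This point is valid because $9\varepsilon'/\kappa\le\omega\gamma$. By (3),
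$$\hat F^{-1}_{h^*}(a_{-1}-z)\le\varepsilon'-\kappa z/4+\eta<-\eta .$$
Therefore $\underline c_{-1}\ge a_{-1}-9\varepsilon'/\kappa$.

Let $(h,c_{+1},c_{-1})$ be the triple that defines $h=h_{+1}$. By maximality, $c_{+1}\ge c^*_{+1}\ge a_{+1}$, so (2) gives $F^{+1}_h(a_{+1})\le3\varepsilon'$. By feasibility, $c_{-1}>a_{-1}-9\varepsilon'/\kappa$, so $c_{-1}$ is valid, and (1) and (2) give $F^{-1}_h(a_{-1})\le3\varepsilon'+18\varepsilon'/\kappa^3$. Altogether,
$$\tau(h)\le10\,(6\varepsilon'+18\varepsilon'/\kappa^3)\le200\varepsilon'/\kappa^3\le\varepsilon.\qquad\square$$

### 3.2 One Coin per Annotator

In the original model the extrapolation is linear, and much less is needed.

**Theorem 3** *Suppose that $p_x(t)=t$ for every hard $x$, and that the variance of the biases is at least a known $v>0$. Then the conclusion of Theorem 1 holds, with $\kappa=1/2$, for batches of size two, in time $\mathrm{poly}(T,1/v)\log(2/\delta)$.*

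**Proof:** The function $G=G^\sigma_\phi$ is affine, with slope at most $1$ in absolute value. If $s$ is the $\sigma$-rate of a random annotator, then
$$G(c)=\mathbb E\,G(s)+\frac{\mathrm{Cov}(s,G(s))}{\mathrm{Var}(s)}\,(c-\mathbb Es),\qquad\mathrm{Var}(s)\ge\gamma_0^2v.$$
For a batch $(x,y),(x',y')$, the four variables
$$\mathbf 1[y=\sigma],\qquad\mathbf 1[y=y'=\sigma],\qquad\phi(x)\mathbf 1[y=\sigma],\qquad\phi(x)\mathbf 1[y=y'=\sigma]$$
have means $\mathbb Es$, $\mathbb Es^2$, $\mathbb E\,G(s)$ and $\mathbb E\,sG(s)$. Estimating each to within a small constant multiple of $\eta\gamma_0^2v$ gives an $\eta$-extrapolator. Now apply Lemma 2. $\square$

For example, two annotators with coins $0.49$ and $0.51$ suffice. Pooling their labels yields exactly fair-coin annotation noise, which is the setting of the lower bound of Nasser and Tiegel (2022).

### 3.3 Weights on Annotators

In the rest of section 3, $C$ denotes constants that depend only on $\kappa$ and may change from line to line.

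For general curves, fitting a polynomial and evaluating it outside the data can amplify the approximation error faster than that error decreases. We first show that a good weighting of the annotators nevertheless exists. The proof uses classical interpolation by Blaschke products (Walsh, 1935); see Trefethen (2020) on the stability of analytic continuation.

**Lemma 4** *Let $r=r(\kappa)>0$, and let $\Omega$ be the set of complex points at distance less than $r$ from $[-1,1]$. There is $\lambda=\lambda(\kappa)<1$ such that the following holds. Let $n\ge1$ and $k\ge13n/\kappa$. Let $\mu$ be a measure on $[-1,1]$, of total mass between $1/3$ and $1$, that gives mass at most $\ell/\kappa$ to every interval of length $\ell\ge1/k$. Then for each $u_0\in[-1,1]$ there is a real function $W$ with $|W|\le C^n$ such that*
$$\Big|\int Wg\,d\mu-g(u_0)\Big|\le\lambda^n\sup_\Omega|g|$$
*for every bounded holomorphic function $g$ on $\Omega$.*

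**Proof:** Cut $[-1,1]$ into $M=\lceil24n/\kappa\rceil$ equal intervals. Each has mass at most $2/(M\kappa)$. Those of mass at least $1/(6M)$ together have mass at least $1/6$, so there are at least $M\kappa/12\ge2n$ of them. Taking every other one gives intervals $U_1,\dots,U_n$ such that any points $u_j\in U_j$ satisfy $|u_i-u_j|\ge2|i-j|/M$.

Fix a conformal map from $\Omega$ onto the unit disc that is real on the real axis. Compose it with a real automorphism of the disc to obtain a map $\Phi$ with $\Phi(u_0)=0$. By compactness, there are $\lambda<1$ and $c_1>0$, independent of $u_0$, such that $|\Phi(u)|\le\lambda$ and $|\Phi(u)-\Phi(u')|\ge c_1|u-u'|$ on $[-1,1]$.

Given points $u_j\in U_j$, put
$$z_j=\Phi(u_j),\qquad B_j(z)=\frac{z-z_j}{1-z_jz},\qquad B=\prod_jB_j,\qquad\alpha_j=(1-z_j^2)\prod_{i\ne j}\frac{B_i(0)}{B_i(z_j)}.$$
If no $z_j$ is zero, the residue theorem gives, for $\lambda<\rho<1$,
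$$g(u_0)-\sum_j\alpha_jg(u_j)=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}\frac{B(0)\,g(\Phi^{-1}(z))}{zB(z)}\,dz .$$
As $\rho\to1$, $|B|$ tends to $1$ uniformly on the contour. The left side is therefore at most $|B(0)|\sup|g|\le\lambda^n\sup|g|$ in absolute value. If some $z_j$ is zero, the left side vanishes.

Next, $|B_i(z_j)|\ge|z_i-z_j|/2\ge c_1|i-j|/M$, so
$$|\alpha_j|\le\frac{(M/c_1)^{n-1}}{(j-1)!\,(n-j)!}\le\frac{(2M/c_1)^{n-1}}{(n-1)!}\le C^n .$$

Finally, draw the $u_j$ independently, each from $\mu$ conditioned on $U_j$. Define $W(u)=\mathbb E[\alpha_j\mid u_j=u]/\mu(U_j)$ on $U_j$, and $W=0$ elsewhere. Then $\int Wg\,d\mu=\mathbb E\sum_j\alpha_jg(u_j)$. Also $|W|\le6MC^n$, which has the required form. $\square$

### 3.4 Short Batches

The weights of Lemma 4 depend on the population and on exact rates, and we observe neither. We replace them by a ridge regression that needs only low moments. These can be estimated from a few labels per annotator, as in Tian et al. (2017).

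**Lemma 5** *Let $\eta\le\gamma_0/2$. If the population is regular and $(C\log(1/\eta))$-spread, there is an $\eta$-extrapolator that uses batches of size $O(\gamma_0^{-2}\log(1/\eta))$ and takes $\eta^{-C}$ operations and evaluations of $\phi$.*

**Proof:** Fix $\sigma$, $\phi$ and a valid $c$, and write $J^*=[a_\sigma,a_\sigma+\gamma]$. For an invalid $c$, the same procedure is run under the same time limit.

*Locating the annotators.* Let $s$ be the $\sigma$-rate of the annotator of a batch, and let $\hat s$ be the frequency of $\sigma$ among its first $m_0$ labels. By Hoeffding's inequality,
$$\mathbb P(|\hat s-s|>\omega\gamma_0)\le\xi:=2\exp(-2m_0\omega^2\gamma_0^2).$$
We choose $m_0$ at the end, and in any case $\xi\le10^{-3}$.

Let $I$ be the smallest interval containing the values $\hat s$ of 40 batches. With probability at least $1-40\xi-2(3/4)^{40}>0.9$, the interval $I$ lies within $\omega\gamma$ of $J^*$ and contains a fresh $\hat s$ with probability at least $1/2$. Condition on such an $I$.

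Let $J$ be the smallest interval containing $I$ and $c$, widened by $\omega\gamma_0$ on each side. It lies within $2\omega\gamma$ of $J^*$, so $|J|\le2\gamma$. It contains $s$ with probability at least $1/2-\xi\ge1/3$, so the spread assumption gives $|J|\ge\kappa\gamma/3$.

Map $J$ affinely onto $[-1,1]$, and let $u$ and $u_0$ be the images of $s$ and $c$. Every annotator has $|u|\le12/\kappa$. As a function of $u$, $G=G^\sigma_\phi$ is holomorphic and bounded by $1/\kappa$ within distance $\kappa/2$ of $[-1,1]$. For $U\subseteq[-1,1]$, define
$$\mu(U)=\mathbb P(\hat s\in I,\ u\in U).$$
An interval of length $\ell$ in $u$ corresponds to an interval of biases of length at most $\ell$. Thus $\mu$ satisfies the hypotheses of Lemma 4 for the value $n=O(\log(1/\eta))$ chosen below.

*Regression with exact moments.* Let $R=1+\kappa/2$, and let $P_i$ be the Chebyshev polynomial of degree $i$. Let $E_R$ be the closed elliptical region with foci $\pm1$ whose semiaxes sum to $R$. It lies within $\kappa/2$ of $[-1,1]$. A function that is holomorphic and bounded by $1/\kappa$ on $E_R$ has an $i$-th Chebyshev coefficient of size at most $2R^{-i}/\kappa$ (Trefethen, 2013, Theorem 8.1).

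Put $\psi(u)=(R^{-i/2}P_i(u))_{i=0}^m$. There is then a vector $\beta$ with
$$\|\beta\|\le C,\qquad|G-\langle\beta,\psi\rangle|\le CR^{-m}\ \text{ on }[-1,1].\tag{4}$$
On $E_{R^{1/4}}$ we have $|P_i|\le R^{i/4}$, so $\|\psi\|\le C$ there, whatever $m$ is. This region contains a set $\Omega$ as in Lemma 4. Applying that lemma to $\langle e,\psi\rangle$ for every unit vector $e$ gives
$$\Big\|\psi(u_0)-\int W\psi\,d\mu\Big\|\le C\lambda^n .$$

Let $\Sigma=\int\psi\psi^\top d\mu$ and $q=\int G\psi\,d\mu$. By the Cauchy–Schwarz inequality, $|\langle e,\int W\psi\,d\mu\rangle|\le C^n\|\Sigma^{1/2}e\|$ for every $e$. Hence $\int W\psi\,d\mu=\Sigma^{1/2}z$ for some $z$ with $\|z\|\le C^n$.

For $0<\vartheta<1$, let $w=(\Sigma+\vartheta\,\mathrm{Id})^{-1}\psi(u_0)$. Then $\|w\|\le C/\vartheta$ and
$$\|\psi(u_0)-\Sigma w\|=\|\vartheta(\Sigma+\vartheta\,\mathrm{Id})^{-1}\psi(u_0)\|\le C\lambda^n+\sqrt\vartheta\,C^n .$$
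By (4), $\|q-\Sigma\beta\|\le CR^{-m}$. Combining these bounds,
$$|\langle w,q\rangle-G(u_0)|\le C\big(\lambda^n+\sqrt\vartheta\,C^n+R^{-m}/\vartheta\big).$$
Choose first $n=O(\log(1/\eta))$, then $\vartheta=\eta^{O(1)}$, and then $m=O(\log(1/\eta))$, so that the right side is at most $\eta/2$.

*Estimating the moments.* If every entry of $\Sigma$ and $q$ is perturbed by at most $\zeta\le\vartheta/(2m+2)$, then $\langle w,q\rangle$ changes by at most $Cm\zeta/\vartheta^2$. Each entry is a linear combination of the moments
$$\int u^i\,d\mu,\qquad\int u^iG(u)\,d\mu,\qquad0\le i\le2m,$$
with coefficients of total size at most $C^m$. It therefore suffices to estimate these moments to an accuracy of $\eta^{O(1)}$.

After its first $m_0$ labels, divide a batch into $2m$ groups of $\lceil\gamma_0^{-2}\rceil$ labels and one final example $(x,y)$. Let $\hat u_j$ be the image of the frequency of $\sigma$ in group $j$. Given the annotator, $\hat s$, the $\hat u_j$ and $(x,y)$ are independent. Each $\hat u_j$ then has mean $u$ and second moment at most $C$. Consequently, the variables
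$$\mathbf 1[\hat s\in I]\,\hat u_1\cdots\hat u_i,\qquad\mathbf 1[\hat s\in I]\,\hat u_1\cdots\hat u_i\,\phi(x)\mathbf 1[y=\sigma]$$
have second moments at most $C^m$.

The distribution of $\hat s$ depends on the annotator only through $u$. The means of these variables are thus $\mathbb E\,\mathbf 1[\hat s\in I]u^i$ and $\mathbb E\,\mathbf 1[\hat s\in I]u^iG(u)$. They differ from the required moments only through the event that $\hat s\in I$ and $|u|>1$, and hence by at most $\xi(12/\kappa)^{2m}$. Taking $m_0=O(\gamma_0^{-2}\log(1/\eta))$ makes this small enough.

By Chebyshev's inequality, averages over $\eta^{-C}$ batches give all the moments to the required accuracy with probability at least $0.9$. We return the resulting estimate of $\langle w,q\rangle$. $\square$

**Proof of Theorem 1:** Use the extrapolator of Lemma 5, with $\eta=\kappa^2/(50T)$, in Lemma 2. $\square$

## 4 Lower Bounds

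We now show that both logarithms in Theorem 1 are needed, and so is the second classifier.

**Theorem 6** *Let the biases follow any distribution $\nu$ on $[1/4,3/4]$ whose support has $k\le\infty$ points. Let batches have size $K$, and put $j=\min\{k,K+2\}$. The following hold even for regular populations with $\kappa=1/2$ and $0.49\le\gamma\le1/2$.*

*(a) There is a class of eight concepts on which any procedure that outputs two classifiers from a bounded number of batches has, in the worst case, $\min\tau\ge5^{-j}/4000$ with probability at least $2/3$.*

*(b) Suppose that one-way functions exist, that $\nu$ can be sampled efficiently, and that $j=O(\log n)$. There is a family of problems on which a statistical query learner reaches error zero with complexity $\mathrm{poly}(n)$, but every $\mathrm{poly}(n)$-time procedure that outputs two classifiers from batches has, in the worst case, $\min\tau\ge1/3$ with probability $1-o(1)$.*

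**Idea of the proof:** We scatter a few easy instances among hard ones, and bend the response curves to conceal their labels. What remains visible is orthogonal to every function of the bias that a short batch can measure.

**Proof:** If $k\le K+2$, let $Q$ be the monic polynomial whose roots are the support of $\nu$. Otherwise, let $Q$ be the monic orthogonal polynomial of degree $K+2$ for $\nu$. In both cases $Q$ has $j$ roots, all in $[1/4,3/4]$. Put
$$\Lambda(t)=Q(t)\Big(\frac{1-t}{Q(0)}+\frac t{Q(1)}\Big).$$
Then $\Lambda(0)=\Lambda(1)=1$, and $\Lambda$ is orthogonal under $\nu$ to every polynomial of degree at most $K$. Since $|Q(0)|,|Q(1)|\ge4^{-j}$, we have $|\Lambda|\le3\cdot5^j$ on the disc $|t-1/2|\le1$.

Let $b\in\{-1,1\}^n$ be uniformly random, and let $\theta=5^{-j}/(100n)$. Half of the mass forms a *main block* of easy instances. The rest is split equally among cells $(i,e)$, where $1\le i\le n$ and $e=\pm1$. Each cell consists of $M$ parts of equal mass. A uniformly random set of $\theta M$ parts is easy, with label $eb_i$, and the other parts are hard.

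An annotator is a pair $(t,z)$. Here $t\sim\nu$, and $z\in\{-1,1\}^n$ has conditional probability
$$2^{-n}\Big(1+4\theta\Lambda(t)\sum_ib_iz_i\Big),\tag{5}$$
which is positive by the choice of $\theta$. On the hard instances of cell $(i,e)$, this annotator uses the coin
$$A(x)=t+\frac{ez_i/8-\theta eb_i/2}{1-\theta}\in[0,1].$$
Averaging over $e$ shows that the annotator's bias is $t$. Since $\mathbb E[z_i\mid t]=4\theta\Lambda(t)b_i$, the response curve is
$$p_x(t)=t+\frac{\theta eb_i\,(\Lambda(t)-1)}{2(1-\theta)}.$$
The second term vanishes at $0$ and $1$, and has modulus at most $0.03$ on the disc. Its derivative on $[0,1]$ is thus at most $0.06$ in absolute value, so the population is regular.

A sample of $N$ instances is within total variation distance $O(N^2/M)$ of an ideal sample, in which each instance from a cell is easy independently with probability $\theta$. In the ideal sample, annotator $(t,z)$ labels an instance of cell $(i,e)$ positive with probability
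$$\theta/2+(1-\theta)t+ez_i/8,$$
which does not involve $b$. Given $z$ and the instances of a batch, the probability of any labeling of its cell instances is a polynomial in $t$ of degree at most $K$. By orthogonality, the term containing $b$ in (5) integrates to zero. Hence the ideal data from the cells are independent of $b$, and they can be generated with $z$ uniform.

For (a), take $n=3$ and label the main block $+1$. Let the cells be copies of $[0,1]$, and let $M\to\infty$. With probability at least $3/4-o(1)$, each of the two classifiers disagrees with $b_i$ on at least half of some cell $(i,+1)$. The easy parts are placed at random, so that classifier errs on at least a fraction $1/2-o(1)$ of the easy instances in this cell. The cell has mass $1/12$ and the total easy mass is $(1+\theta)/2$. Therefore $\tau\ge\theta/13>5^{-j}/4000$.

For (b), let each cell consist of $M=2^n/\theta$ points. Let the main block be $\{0,1\}^n$, labeled by a pseudorandom function with key $b$. Such functions exist if one-way functions do (Goldreich et al., 1986; Håstad et al., 1999).

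On clean data, one query of accuracy $\theta/(5n)$ reveals each $b_i$, so a learner of complexity $\mathrm{poly}(n)$ finds the concept exactly. The batches, however, can be simulated up to negligible distance from oracle access to the function, without its key. A classifier with $\tau<1/3$ has error below $0.34$ on the main block. Testing the two outputs on fresh points would therefore distinguish the function from a random one. $\square$

Taking $j=\lceil\log n\rceil$ in (b) shows that $\Omega(\log T)$ labels per annotator and $\Omega(\log T)$ distinct biases are needed, even for constant $\varepsilon$.

Analyticity also cannot be weakened to infinite differentiability. In the proof of (a), take $\Lambda$ to be a fixed smooth function that vanishes on $[1/4,3/4]$ and equals $1$ at $0$ and $1$, and take $\theta$ to be a small constant. The hard case bias is then constant for every $k$ and $K$.

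**Proposition 7** *In the setting of Theorem 3, any procedure that outputs a single classifier from a bounded number of labels has worst-case expected hard case bias arbitrarily close to $1/2$ or larger, even for the class of the two constant concepts.*

**Proof:** Cut $[0,1]$ into $M$ equal parts and make a random quarter of them easy. In the first problem, $f=+1$ and the coins are uniform on $[0,2/3]$. In the second, $f=-1$ and the coins are uniform on $[1/3,1]$. In both, the $+1$-rates are uniform on $[1/4,3/4]$, so the two distributions of the data have the same limit as $M\to\infty$. A classifier that is positive on a fraction $\pi$ of the space has expected hard case bias $1-\pi+o(1)$ in the first problem and $\pi+o(1)$ in the second. $\square$

The remaining choice is cheap to make. By a Chernoff bound, $O(\varepsilon^{-1}\log(2/\delta))$ random verified easy instances select, from the two outputs of Theorem 1, one with $\tau\le3\varepsilon$. This number depends on neither the dimension nor the concept class.

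## 5 Discussion

Beigman and Beigman Klebanov (2009) contrasted random classification noise, which efficient learners tolerate, with annotation noise, which can defeat them. Statistical queries are the standard explanation of the first fact. Theorem 1 shows that the same learners can be made to tolerate annotation noise, if the annotators differ and the corpus records who labeled what. Repeated annotation of the training set is unnecessary.

Reidsma and op den Akker (2008) proposed training one classifier per annotator and comparing their outputs. The objection of Beigman and Beigman Klebanov was that each such classifier has a hard case bias of its own. Algorithm 1 avoids this by comparing the annotators' statistics before any classifier is fitted. It never has to decide whether a particular instance is hard.

For corpus construction, the results favor assigning instances at random and publishing annotator identities. They also reveal a possible cost of training annotators toward a common bias: if the hard cases remain coin flips, such training removes the variation that the learner could have used.

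The guarantees have limits. The exponent in Theorem 1 depends on $\kappa$ and may be large, so the linear case of Theorem 3 is the more plausible basis for practice. Regularity concerns biases that are never observed, and the corpus alone cannot confirm it. We have also treated only two categories. A direct extension would search over one unknown rate per category, and it remains open whether large label sets can be handled in polynomial time.
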